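# The Price of a Linear Oracle in Combinatorial Pure Exploration Is Θ(√m)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the best super arm among $N$ Gaussian base arms. Super arms have at most $m$ elements and are accessed through a linear optimization oracle. Without computational limits, the leading term of the sample complexity is $T^*\ln(1/\delta)$, where $T^*$ is the characteristic time of the instance. Whether oracle efficiency forces a loss in this term is a basic question of combinatorial pure exploration.

We show that it does, and that the loss is a factor of $\Theta(\sqrt m)$. Our algorithm, CI-SS, perturbs whole groups of arms with one shared seed. It has leading term $O(\sqrt m\,T^*\ln(1/\delta))$ and makes polynomially many oracle calls. No algorithm with polynomially many calls and a polynomial remainder term does better. More generally, a budget of $N^{\Theta(s)}$ calls gives the factor $\Theta(\sqrt{m/s})$ for $s\le m/\ln^2m$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a factor of $m^{1/2-\varepsilon}$ persists for explicitly described feasible sets on which linear optimization takes polynomial time.

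## I. Introduction

We consider *combinatorial pure exploration*. There are $N$ base arms with unknown means, and a family of feasible subsets called *super arms*, each of size at most $m$. An agent collects noisy observations of base arms until it can name the super arm of largest total mean. It may err with probability at most $\delta$, and it should stop as early as possible.

This model describes the measurement stage that precedes a lasting decision, such as probing links before fixing a route or a channel assignment. The candidates are usually too numerous to list. What is available is a solver that returns the best candidate for any given arm weights, that is, a *linear optimization oracle*.

The main difficulty is that statistical evidence is not linear. The empirical winner must beat each rival by a multiple of a standard error. That standard error is the *Euclidean norm* of the per-arm standard errors on the arms where the two differ. A linear oracle does not directly find the rival with the smallest standardized margin.

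**Limitations of existing results.** Three issues stand between the statistical theory and oracle-based algorithms.

1. **Optimal methods need more than the oracle.** They search over the rivals or use stronger optimization routines [3], [4], [5].
2. **Oracle-based methods can lose a factor of $m$.** The guarantees of the efficient algorithms in [2], [4], [9], [10] can exceed $T^*\ln(1/\delta)$ by this order or more.
3. **The necessary loss has not been determined.** Katz-Samuels et al. [4] left open whether their trade-off between samples and computation is needed. A later paper [6] states that no loss is needed. Our lower bound is incompatible with that statement for general feasible sets (see Section III).

**Our contributions.** We take the shared-seed form of our perturbations from Huang, Hu and Pan [1], who study regret in sleeping semi-bandits. When all arms are perturbed by a single seed, their perturbations add linearly. The variance of that seed can therefore be $m$ times smaller than independent seeds would require. We use deterministic seeds at several group sizes.

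- **A square-root upper bound.** We combine one small seed shared by all arms with one large seed for each arm. This certifies all Euclidean margins with $N+1$ oracle calls, at a cost of $O(\sqrt m)$ in samples.
- **A matching lower bound for every algorithm.** No other use of polynomially many calls improves the order $\sqrt m$. The two bounds extend to a trade-off between calls and samples.
- **Hardness with a full description.** The loss remains $m^{1/2-\varepsilon}$ when the agent is given the feasible set. We also show that $T^*$ and the Graves–Lai regret constant are NP-hard to approximate within this factor, even when linear optimization is easy.

## II. The Combinatorial Pure Exploration Problem

There are $N\ge2$ base arms with mean vector $r$. The feasible set $\Theta\subseteq2^{[N]}$ has at least two members, all of size at most $m\le N$, and every arm belongs to one of them. For a vector $\theta$, write $\theta(A):=\sum_{a\in A}\theta_a$. The agent knows $N$, $m$ and $\delta$. It accesses $\Theta$ through an oracle that maps $\theta\in\mathbb R^N$ to a maximizer of $\theta(A)$ over $A\in\Theta$.

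In each round, the agent plays a set $S\in\mathcal S$ and observes an independent $\mathcal N(r_a,1)$ reward for each $a\in S$. Our results cover both standard models:

- *semi-bandit feedback*, where $\mathcal S=\Theta$;
- *single-arm feedback*, where $\mathcal S$ consists of the singletons.

Let $\tau$ be the number of rounds before the agent returns a super arm, with $\tau=\infty$ if it never does. Let $Q$ be its number of oracle calls. The agent is *$\delta$-correct* if it returns a suboptimal super arm with probability at most $\delta$, for every feasible set, oracle and mean vector.

Performance is measured on instances with $r\in[-1,1]^N$ and a unique optimum $A^*$. Let $\Delta_A:=r(A^*)-r(A)$, and let $\Delta_{\min}$ be the smallest positive gap. With $P:=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$, the *characteristic time* is

$$
T^*:=\min_{x\in P}\ \max_{A\in\Theta\setminus\{A^*\}}\ \frac{2}{\Delta_A^2}\sum_{a\in A\triangle A^*}\frac1{x_a}. \tag{1}
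$$

Every $\delta$-correct agent has $\mathbf E[\tau]\ge T^*\ln\frac1{2.4\delta}$ [5], [7], [8]. We have $x_a\le1$ and $\Delta_A\le|A\triangle A^*|\le2m$, and some $x\in P$ has all coordinates at least $1/N$. Hence

$$
\max\Big\{\frac1m,\ \frac2{\Delta_{\min}^2}\Big\}\le T^*\le\frac{4mN}{\Delta_{\min}^2}. \tag{2}
$$

We call an agent *oracle-efficient* if $\mathbf E[Q]\le\operatorname{poly}(N,1/\Delta_{\min},\ln(1/\delta))$. We call it *$\alpha(m)$-competitive* if, for every $\delta$, it is $\delta$-correct and satisfies

$$
\mathbf E[\tau]\le\alpha(m)\,T^*\ln(1/\delta)+\operatorname{poly}(N,1/\Delta_{\min}).
$$

The polynomial remainder matters. If it were unrestricted, an agent could simply enumerate $\Theta$ once $\ln(1/\delta)$ exceeds $2^N$.

## III. Related Works

**Combinatorial pure exploration.** The oracle model and the CLUCB algorithm were introduced in [2]. The authors of [3] identified the instance-optimal complexity under single-arm feedback and matched its leading term up to a constant. Their efficient implementation needs approximate bicriteria optimization, which is available for paths, spanning trees and matchings. Our lower bounds do not apply to those particular families.

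The efficient algorithms of [9] and [10] use only the linear oracle, but their guarantees involve larger complexity measures. In [4], an inefficient algorithm adds a Gaussian-width term to $T^*\ln(1/\delta)$, up to logarithms. Its oracle-efficient counterpart multiplies that term by $\ln(1/\delta)$. For semi-bandit feedback, the asymptotically optimal method of [5] needs a best response over the rivals.

Tzeng et al. [6] state that their algorithm P-FWS attains the optimal leading term with a polynomial remainder and polynomially many oracle calls. They assume that no super arm contains another. Read as a statement about the model of Section II, this is incompatible with Theorem IV.1(2), which extends to super arms of equal size.

For regret minimization, the Graves–Lai program is solved in polynomial time in [11] using budgeted linear maximization. For minimax regret in linear bandits, one linear oracle call per round suffices [12].

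**Shared seeds.** Before [1], common perturbations were used for assortment selection [13], randomized UCB [14] and tabular reinforcement learning [15]. Our seeds take fixed values, because a stopping test needs only one quantile of the seed. With only the group of all arms and an unreduced seed, our test becomes the stopping rule of CLUCB [2]. The separation of exploration from verification follows [16], and the gap-halving loop follows [4], [17].

**Lower-bound techniques.** Hiding a random set from an oracle is a classical method; see [18], [19]. The use of list-decodable codes to turn query lower bounds into computational ones is due to Dobzinski and Vondrák [20]. We use Parvaresh–Vardy codes [21] with the interpolation argument of [22].

## IV. Shared-Seed Algorithms and Their Limits

We first present CI-SS together with the matching oracle lower bound, and then turn to explicit feasible sets. Complete proofs are in Appendices B and C.

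### A. Combinatorial Identification with Shared Seeds (CI-SS)

Fix an integer $1\le s\le m$. A *group* is either $[N]$ or a nonempty set of at most $s$ arms, so there are at most $N^s+1$ groups. Group $G$ has the seed

$$
w_G:=\sqrt{\frac{\kappa}{\min\{|G|,2m\}}},\qquad\text{where}\quad\kappa:=\sqrt{\frac{2m}{s}}+\sum_{1\le i<s}\frac1i .
$$

Given estimates $\hat r$, a candidate $\hat A\in\Theta$ and widths $\sigma\in\mathbb R_{>0}^N$, define

$$
W(D,\sigma):=\max_G\ w_G\sum_{a\in D\cap G}\sigma_a,\qquad
\Phi(\hat r,\hat A,\sigma):=\max_{A\in\Theta}\big\{\hat r(A)-\hat r(\hat A)+W(A\triangle\hat A,\sigma)\big\}.
$$

Taking $A=\hat A$ shows that $\Phi\ge0$. Evaluating $\Phi$ takes one oracle call per group. Indeed, put

$$
\bar r_a:=\begin{cases}\hat r_a-w_G\sigma_a,&a\in G\cap\hat A,\\ \hat r_a+w_G\sigma_a,&a\in G\setminus\hat A,\\ \hat r_a,&a\notin G.\end{cases} \tag{3}
$$

Then $\bar r(A)-\bar r(\hat A)=\hat r(A)-\hat r(\hat A)+w_G\sum_{a\in(A\triangle\hat A)\cap G}\sigma_a$, and the oracle maximizes this over $A$.

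For $x\in P$, let $\sigma_a(x):=(x_a+1/N)^{-1/2}$. For each arm $a$, fix a set $S_a\in\mathcal S$ containing it. Under semi-bandit feedback, one oracle call finds such a set.

The routine $\mathrm{Sample}(x,M)$ takes a convex combination $x=\sum_Sp_S\mathbf 1_S$ with at most $N+1$ terms. It plays each such $S$ for $\lceil Mp_S\rceil$ rounds and each $S_a$ for $\lceil M/N\rceil$ rounds, and returns the empirical means from these rounds alone. It uses at most $2M+2N+1$ rounds. Its estimates are independent unbiased Gaussians with variances at most $\sigma_a(x)^2/M$.

---

**Algorithm 1: CI-SS**

**Require:** $N$, $m$, confidence $\delta$, group size $s$.

For phases $j=1,2,\dots$:

1. Set $H=2^j/m$, $\lambda=\sqrt{2\kappa H}$ and $L=\lfloor\log_2(2m\lambda)\rfloor$.
2. Set $z=\sqrt{2\ln(8N(L+1))}$ and $\beta=\sqrt{2\ln(2j^2/\delta)}$.
3. Set $M_i=(48z)^2mH$ for $0\le i<L$, and $M_L=M_0+72\kappa\beta^2H$. Set $\hat r^0=0$.
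4. For $i=0,\dots,L$:
   - let $A_i$ be the oracle's answer to $\hat r^i$;
   - find $x_i\in P$ minimizing $x\mapsto\Phi(\hat r^i,A_i,\sigma(x)/\lambda)$ to within $1/\lambda$ (Lemma 2);
   - set $\hat r^{i+1}=\mathrm{Sample}(x_i,M_i)$.
5. If $\Phi\big(\hat r^{L+1},A_L,\beta\sigma(x_L)/\sqrt{M_L}\big)=0$, return $A_L$.

---

**Theorem IV.1.** *The following hold under either feedback model.*

*(1) CI-SS is $\delta$-correct. With $\ell:=\ln(em^2T^*)$, it satisfies*

$$
\mathbf E[\tau]=O\Big(\kappa\,T^*\ln\frac1\delta+mT^*\ell\ln(N\ell)+N\ell^2\Big),\qquad \mathbf E[Q]\le N^{s+O(1)}\ell^2 .
$$

*(2) Let $s\ge1$, $m\ge4s$ and $N\ge6m+1$. There is an instance with $\Delta_{\min}\ge1$ on which every $\delta$-correct agent with $\delta\le1/16$ satisfies*

$$
\mathbf E[Q]>\frac14\Big(\frac{N-1}{em}\Big)^s\qquad\text{or}\qquad \mathbf E[\tau]\ge\frac1{200}\sqrt{\frac ms}\;T^*\ln\frac1\delta .
$$

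*(3) CI-SS with $s=1$ is oracle-efficient and $O(\sqrt m)$-competitive. Every oracle-efficient $\alpha(m)$-competitive agent has $\alpha(m)=\Omega(\sqrt m)$, with a constant that depends on its polynomial bounds.*

*Discussion.* For $s\le m/\ln^2m$ we have $\kappa=O(\sqrt{m/s})$. Parts (1) and (2) therefore match, up to constants in the sample bound and in the exponent of $N$, when $N>m^2$.

The loss is purely computational. If $W$ is replaced by the Euclidean norm and $\kappa$ by $1$, the sample analysis is unchanged and gives an $O(1)$-competitive agent that enumerates $\Theta$.

Lemmas 5 and 6 also locate the conflict with [6]. P-FWS relies on approximating the inner maximum in (1) with polynomially many oracle calls. Those lemmas show that adding one super arm can change this maximum by a factor of $\Omega(\sqrt{m/s})$ while, with high probability, changing no oracle answer.

*Upper bound proof sketch.* Take $s=1$ and $N\ge2m$, and let $D$ be the set of arms on which the candidate and a rival differ. The group of all arms tests a margin proportional to $(2m)^{-1/4}\|\sigma_D\|_1$. The singletons test a margin proportional to $(2m)^{1/4}\|\sigma_D\|_\infty$. Since $\|\sigma_D\|_2^2\le\|\sigma_D\|_1\|\sigma_D\|_\infty$, passing both certifies the Euclidean margin. Neither test demands more than $(2m)^{1/4}\|\sigma_D\|_2$, so the samples increase by a factor of $O(\sqrt m)$. The test statistic is convex in the allocation, which lets the same oracle calls find a good allocation.

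*Lower bound proof sketch.* Let the rivals be all sets of size $s$ and all sets of size $m$. We choose the means so that a rival of the intermediate size $k\approx\sqrt{ms}$ would need about $\sqrt{m/s}$ times more samples per arm. A random set of that size almost never wins an oracle query. The agent cannot tell whether such a set is feasible, so it must sample as though every one were.

### B. Explicitly Described Feasible Sets

We now give the agent a description of $\Theta$ and charge it for running time. Here the agent is a probabilistic Turing machine that reads digits of the rewards on demand.

We also consider the Graves–Lai constant, which is the optimal coefficient of logarithmic regret under semi-bandit feedback [11]. Writing $n_a:=\sum_{A\ni a}\nu_A$, it is

$$
C^*:=\inf_{\nu\ge0}\Big\{\sum_{A\in\Theta}\nu_A\Delta_A:\ \sum_{a\in A\setminus A^*}\frac1{n_a}\le\frac{\Delta_A^2}2\ \text{ for all }A\ne A^*\Big\}.
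$$

**Theorem IV.2.** *For every $\varepsilon\in(0,1/2)$, there is a class of feasible sets with polynomial-size descriptions and deterministic polynomial-time linear optimization for which the following hold.*

*(1) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no agent with expected running time $\operatorname{poly}(N,1/\Delta_{\min},\ln(1/\delta))$ is $m^{1/2-\varepsilon}$-competitive on this class, under either feedback model.*

*(2) It is NP-hard to approximate $T^*$ or $C^*$ on this class within a factor of $m^{1/2-\varepsilon}$.*

*Discussion.* The exponent $1/2$ of CI-SS cannot be improved by inspecting the solver. In particular, the stronger optimization assumptions of [3] and [11] cannot in general be replaced by tractable linear optimization.

*Lower bound proof sketch.* The intermediate-size rivals now encode the satisfying assignments of a formula. Such a rival wins a linear query only if it has a large overlap with the $m$ heaviest arms. In that case a list decoder recovers it, so linear optimization stays easy. The number of samples needed, however, reveals whether the formula is satisfiable.

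## V. Conclusion

With polynomially many linear oracle calls, the best competitive ratio for combinatorial pure exploration is $\Theta(\sqrt m)$, and shared seeds at two group sizes attain it. We have not optimized the constants or the polynomial cost of the allocation step, and we report no experiments. When $N=O(m)$, our upper and lower bounds for polynomial budgets differ by a factor of $\sqrt{\ln m}$. Closing that gap remains open.

## Appendix A. Notations and Facts

**Notations.** We write $\sigma_D$ for the restriction of $\sigma$ to $D$. The symbols $\Pr_r$ and $\mathbf E_r$ refer to a run with mean vector $r$.

**Fact 1.** If $Z\sim\mathcal N(0,1)$ and $z\ge0$, then $\Pr(Z\ge z)\le e^{-z^2/2}$.

**Fact 2 (Online conditional gradient [23]).** Let $F$ be convex on a polytope of Euclidean diameter at most $R$, with subgradients of norm at most $K$. Using $t$ subgradients and $O(t)$ linear optimizations over the polytope, one can compute an explicit convex combination $x$ of vertices with $F(x)-\min F=O(KRt^{-1/4})$.

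This is the $O(KRt^{3/4})$ regret bound, applied to a fixed loss with the iterates averaged.

**Fact 3 (Change of measure [8]).** Fix an agent and an oracle. Let $\tau'$ be a stopping time, and let $n_a$ count the observations of arm $a$ up to $\tau'$. If $\mathcal E\subseteq\{\tau'<\infty\}$ is determined at time $\tau'$ and $\Pr_{r'}(\mathcal E)\le\delta$, then

$$
\frac12\sum_a\mathbf E_r[n_a]\,(r_a-r'_a)^2\ \ge\ \Pr\nolimits_r(\mathcal E)\ln\frac1\delta-\ln2 .
$$

A stopping time that may be infinite is handled by truncating it and passing to the limit.

**Fact 4 ([24], [25]).** Over a finite field of characteristic two, an irreducible polynomial of a given degree can be constructed, and all roots of a nonzero polynomial can be found. Both take deterministic time polynomial in the degree and the logarithm of the field size.

## Appendix B. Proofs for Theorem IV.1

### A. Lemmas for the Upper Bound

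**Lemma 1.** *If $|D|\le2m$, then*

$$
\|\sigma_D\|_2\le W(D,\sigma)\le\sqrt\kappa\,\|\sigma_D\|_2\qquad\text{and}\qquad\|\sigma_D\|_1\le\sqrt{2m/\kappa}\;W(D,\sigma).
$$

*Proof.* Write $W=W(D,\sigma)$. Since $|D\cap G|\le\min\{|G|,2m\}$, Cauchy–Schwarz gives $W\le\sqrt\kappa\|\sigma_D\|_2$. The group $[N]$ gives the bound on $\|\sigma_D\|_1$.

List the entries of $\sigma_D$ as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. For $i\le\min\{s,|D|\}$, the group formed by the $i$ largest entries gives $W\ge\sqrt{\kappa i}\,\sigma_{(i)}$. In particular, every entry of rank at least $s$ is at most $W/\sqrt{\kappa s}$. Therefore

$$
\|\sigma_D\|_2^2\le\sum_{i<s}\frac{W^2}{\kappa i}+\frac{W}{\sqrt{\kappa s}}\|\sigma_D\|_1\le\frac{W^2}\kappa\Big(\sum_{i<s}\frac1i+\sqrt{\frac{2m}s}\Big)=W^2.\qquad\square
$$

**Lemma 2.** *The point $x_i$ in Algorithm 1 can be computed with $N^{s+O(1)}$ oracle calls, as a convex combination of at most $N+1$ sets of $\mathcal S$.*

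*Proof.* It suffices to minimize $F(x):=\lambda\Phi(\hat r^i,A_i,\sigma(x)/\lambda)$ to within $1$. Since $W$ is homogeneous in $\sigma$,

$$
F(x)=\max_{A,G}\Big\{\lambda\big(\hat r^i(A)-\hat r^i(A_i)\big)+w_G\sum_{a\in(A\triangle A_i)\cap G}(x_a+1/N)^{-1/2}\Big\}.
$$

Each function in the maximum is convex on $P$, and its gradient has norm at most $\sqrt\kappa N^{3/2}$. By (3), at most $N^s+1$ oracle calls find a maximizing pair $(A,G)$, and hence a subgradient.

The polytope $P$ has diameter at most $\sqrt{2m}$, and a linear optimization over it takes at most one call. By Fact 2, $N^{O(1)}$ steps suffice. Carathéodory's procedure reduces the resulting combination to $N+1$ terms. $\square$

**Lemma 3.** *CI-SS is $\delta$-correct.*

*Proof.* Condition on the history before the last call to $\mathrm{Sample}$ in phase $j$. Suppose that $A_L$ is suboptimal. Let $A^*$ be optimal and put $D=A_L\triangle A^*$. If the test in Step 5 passes, Lemma 1 gives

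$$
\hat r^{L+1}(A_L)-\hat r^{L+1}(A^*)\ge\beta\,\|\sigma(x_L)_D\|_2/\sqrt{M_L}.
$$

The left side is Gaussian, with negative mean and variance at most $\|\sigma(x_L)_D\|_2^2/M_L$. By Fact 1, the inequality has probability at most $e^{-\beta^2/2}=\delta/(2j^2)$. The sum over $j$ is less than $\delta$. $\square$

**Lemma 4.** *If a phase with $H\ge T^*$ is reached, it returns $A^*$ with conditional probability at least $3/4$.*

*Proof.* Let $\epsilon_i:=2m\cdot2^{-i}$. The choice of $L$, the bound $\kappa\ge1$ and (2) give

$$
1/\lambda\le\epsilon_L<2/\lambda\le\sqrt{2/T^*}\le\Delta_{\min}. \tag{4}
$$

By Fact 1 and a union bound, with probability at least $1-2N(L+1)e^{-z^2/2}=3/4$,

$$
|\hat r_a^{i+1}-r_a|\le z\,\sigma_a(x_i)/\sqrt{M_i}\qquad\text{for all }a\text{ and }0\le i\le L. \tag{5}
$$

Assume (5). We prove by induction on $i\le L$ that

$$
\big|\hat r^i(A^*)-\hat r^i(A)-\Delta_A\big|\le(\Delta_A+\epsilon_i)/2\qquad\text{for all }A\in\Theta. \tag{6}
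$$

For $i=0$, this follows from $\hat r^0=0$ and $\Delta_A\le2m$. Suppose that it holds for some $i\le L$.

**Step 1: The candidate is nearly optimal.** We have $\hat r^i(A_i)\ge\hat r^i(A^*)$. Applying (6) to $A_i$ gives $\Delta_{A_i}\le\epsilon_i$ and $\hat r^i(A_i)-\hat r^i(A^*)\le\epsilon_i/2$. Using (6) again, every $A\in\Theta$ satisfies

$$
\frac{\Delta_A-\epsilon_i}2\le\hat r^i(A_i)-\hat r^i(A)\le\frac32\Delta_A+\epsilon_i. \tag{7}
$$

**Step 2: The allocation gives small widths.** Let $x^*$ attain the minimum in (1). Then $\|\sigma(x^*)_{A\triangle A^*}\|_2\le\sqrt{H/2}\,\Delta_A$ for every $A$. Since $A\triangle A_i\subseteq(A\triangle A^*)\cup(A_i\triangle A^*)$, Lemma 1 gives

$$
\frac{W(A\triangle A_i,\sigma(x^*))}\lambda\le\frac{\sqrt{\kappa H/2}}{\lambda}(\Delta_A+\Delta_{A_i})\le\frac{\Delta_A+\epsilon_i}2 .
$$

By the lower bound in (7), the objective in Step 4 of the algorithm is at most $\epsilon_i$ at $x^*$. At $x_i$ it is therefore at most $\epsilon_i+1/\lambda\le2\epsilon_i$. The upper bound in (7) now yields

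$$
W(A\triangle A_i,\sigma(x_i))\le\lambda\Big(\frac32\Delta_A+3\epsilon_i\Big). \tag{8}
$$

**Step 3: The error halves.** By (5), Lemma 1 and (8), the estimate $\hat r^{i+1}(A_i)-\hat r^{i+1}(A)$ differs from its true value by at most

$$
\frac z{\sqrt{M_i}}\sqrt{\frac{2m}\kappa}\,\lambda\Big(\frac32\Delta_A+3\epsilon_i\Big)\le\frac1{24}\Big(\frac32\Delta_A+3\epsilon_i\Big)=\frac{\Delta_A}{16}+\frac{\epsilon_i}8. \tag{9}
$$

Adding the bounds for $A$ and $A^*$ gives $\Delta_A/16+\epsilon_i/4\le(\Delta_A+\epsilon_{i+1})/2$. This completes the induction.

**Step 4: The test passes.** Step 1 and (4) give $A_L=A^*$. Let $A\ne A^*$, so that $\epsilon_L<\Delta_A$. By (9), we have $\hat r^{L+1}(A^*)-\hat r^{L+1}(A)\ge\frac34\Delta_A$. By (8) and $M_L\ge72\kappa\beta^2H=36\beta^2\lambda^2$,

$$
\frac\beta{\sqrt{M_L}}W(A\triangle A^*,\sigma(x_L))\le\frac1{6\lambda}\cdot\frac92\lambda\Delta_A=\frac34\Delta_A .
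$$

Hence the value of $\Phi$ in Step 5 of the algorithm is zero. $\square$

### B. Proof of the Upper Bound

Correctness is Lemma 3. Since $\kappa=O(m)$, phase $j$ has $L=\Theta(j+\ln m)$ and $L\ge2$. Its number of rounds is at most

$$
\sum_{i=0}^L(2M_i+2N+1)=O\Big(\kappa H\ln\frac1\delta+mHL\ln(NL)+NL\Big).
$$

Let $j_0$ be the first phase with $H\ge T^*$. By (2), that phase has $H\le2T^*$, and $j_0=O(\ell)$. Since $H$ doubles, phases $1,\dots,j_0$ together satisfy the claimed bound.

By Lemma 4, phase $j_0+i$ is reached with probability at most $4^{-i}$. Its cost is $O(2^i(1+i)^2)$ times the claimed bound, and the resulting series converges.

By Lemma 2, a phase makes $(L+1)N^{s+O(1)}$ oracle calls. The same summation bounds $\mathbf E[Q]$. This proves part (1). $\square$

### C. Lemmas for the Lower Bound

Let $n:=N-1\ge6m$ and $k:=\lfloor\sqrt{ms}\rfloor$. Since $m\ge4s$, we have $2s\le k\le m/2$ and $k\ge\sqrt{ms}/2$. Call the arms $1,\dots,n$ *light*. One round observes at most $b$ light arms, where $b=m$ under semi-bandit feedback and $b=1$ under single-arm feedback.

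The hard instance is

$$
\Theta_0:=\big\{\{N\}\big\}\cup\big\{A\subseteq[n]:|A|\in\{s,m\}\big\},\qquad r_N=1,\qquad r_a=-1/k\ \text{ for }a\le n .
$$

Its optimum is $\{N\}$, and a set of $j$ light arms has gap $1+j/k$.

For $B\subseteq[n]$ with $|B|=k$, let $r^B$ be obtained from $r$ by raising the means on $B$ to $2/k$. Then $r^B\in[-1,1]^N$ and $r^B(B)=2$. Every member of $\Theta_0$, and every other $k$-set of light arms, has smaller value under $r^B$.

**Lemma 5.** *The instance $(\Theta_0,r)$ has $T^*\le8ns/b$. This bound holds at an allocation for which any $k$-set of light arms would contribute at least $nk/b$ to the maximum in (1).*

*Proof.* Take $x_N=1/2$ and $x_a=b/(2n)$ for $a\le n$. This point lies in $P$. A set of $j\ge1$ light arms contributes

$$
\frac{4+4nj/b}{(1+j/k)^2}\le\frac{8n}b\cdot\frac j{(1+j/k)^2}.
$$

The last fraction is at most $s$ for $j=s$, and at most $k^2/m\le s$ for $j=m$. For $j=k$, the left side is at least $nk/b$. $\square$

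For a query $\theta$, let $U_j$ be the set of the $j$ light arms of largest weight, with ties broken by index. We say that $\theta$ *exposes* a $k$-set $B$ if $\theta(B)>\max\{\theta(U_s),\theta(U_m)\}$.

**Lemma 6.** *If $\theta$ exposes $B$, then $|B\cap U_m|>s$. A fixed $\theta$ exposes a uniformly random $k$-subset of $[n]$ with probability at most $(em/n)^s$.*

*Proof.* Choose $p\in(0,1)$ with $k=(1-p)s+pm$, and put

$$
\psi(j):=(1-p)\min\{j,s\}+p\min\{j,m\}.
$$

Let $\theta_{(1)}\ge\dots\ge\theta_{(n)}$ be the sorted light weights. For any $S\subseteq[n]$, summation by parts gives

$$
\theta(S)=\theta_{(n)}|S|+\sum_{j<n}\big(\theta_{(j)}-\theta_{(j+1)}\big)\,|S\cap U_j| .
$$

If $|B\cap U_j|\le\psi(j)$ for all $j$, this identity gives $\theta(B)\le(1-p)\theta(U_s)+p\,\theta(U_m)$, and $B$ is not exposed.

An exposed $B$ therefore has $i:=|B\cap U_j|>\psi(j)$ for some $j$. Since $\psi(j)=j$ for $j\le s$ and $\psi(j)=k$ for $j\ge m$, we must have $s<j<m$. In this range $\psi(j)\ge s$, so $i>s$. This proves the first claim.

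The function $\psi$ is concave with $\psi(0)=0$ and $\psi(m)=k$. Thus $\psi(j)\ge jk/m$, and so $j<im/k$. Consequently, for some $s<i\le k$, the set $B$ has at least $i$ elements in $U_{\lfloor im/k\rfloor}$. For a fixed $i$, this has probability at most

$$
\binom ki\Big(\frac{im}{kn}\Big)^i\le\Big(\frac{em}n\Big)^i .
$$

As $em/n<1/2$, the sum over $i>s$ is at most $(em/n)^s$. $\square$

**Lemma 7.** *Fix an agent, an oracle and a stopping time $\tau'$. Let $B$ be a random $k$-subset of $[n]$, independent of the run, with $\Pr(a\in B)=k/n$ for all $a\le n$. For each value of $B$, let $\mathcal E_B\subseteq\{\tau'<\infty\}$ be determined at time $\tau'$ and satisfy $\Pr_{r^B}(\mathcal E_B)\le\delta$. Then*

$$
\frac{9b}{2nk}\,\mathbf E_r[\tau']\ \ge\ \mathbf E_B\big[\Pr\nolimits_r(\mathcal E_B)\big]\ln\frac1\delta-\ln2 .
$$

*Proof.* Apply Fact 3 with $r'=r^B$. Its left side equals $\frac9{2k^2}\sum_{a\in B}\mathbf E_r[n_a]$. Average over $B$ and use $\sum_{a\le n}n_a\le b\tau'$. $\square$

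### D. Proof of the Lower Bound

Fix a deterministic oracle $\mathcal O_0$ for $\Theta_0$, and run the agent with $\mathcal O_0$ and the means $r$. We may assume that $\mathbf E[Q]\le\frac14(n/(em))^s$ and $\mathbf E[\tau]<\infty$. For a $k$-set $B$, let $\mathcal E_B$ be the event that the agent returns $\{N\}$ and none of its queries exposes $B$.

Define an oracle $\mathcal O_B$ for $\Theta_0\cup\{B\}$. It returns $B$ when $B$ is strictly better than every member of $\Theta_0$, and otherwise agrees with $\mathcal O_0$. The two oracles agree on every query that does not expose $B$.

Under the means $r^B$, the event $\mathcal E_B$ therefore has the same probability with either oracle. With $\mathcal O_B$, the answer $\{N\}$ is wrong. Hence $\Pr_{r^B}(\mathcal E_B)\le\delta$ for the run with $\mathcal O_0$.

Now let $B$ be uniformly random. The run with $\mathcal O_0$ and $r$ is independent of $B$, so Lemma 6 gives

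$$
\mathbf E_B\big[\Pr\nolimits_r(\mathcal E_B)\big]\ge1-\delta-\mathbf E[Q]\Big(\frac{em}n\Big)^s\ge\frac{11}{16}.
$$

Also $\ln2\le\frac14\ln(1/\delta)$. Lemmas 7 and 5 yield

$$
\mathbf E[\tau]\ge\frac{2nk}{9b}\cdot\frac7{16}\ln\frac1\delta\ge\frac{7k}{576\,s}\,T^*\ln\frac1\delta\ge\frac1{200}\sqrt{\frac ms}\,T^*\ln\frac1\delta .
$$

This proves part (2). $\square$

**Super arms of equal size.** Under semi-bandit feedback, give each arm $a$ a twin $a'$ of mean zero. Complete each super arm with the twins of all the arms it omits, so that every super arm has size $N$. A query now acts through the differences $\theta_a-\theta_{a'}$, and the gaps are unchanged.

The allocation of Lemma 5 has $x_{a'}=1-x_a\ge x_a$, so the bound on $T^*$ at most doubles. Each round still observes at most $m$ of the original light arms. Part (2) therefore holds with $1/400$ in place of $1/200$. Taking $N=6m+1$ keeps the common size within a constant factor of $m$.

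### E. Proof of the Optimal Competitive Ratio

For $s=1$ we have $\kappa=\sqrt{2m}$. By (2), both the remainder and the number of calls in part (1) are polynomial. This proves the first statement of part (3).

For the converse, take an oracle-efficient $\alpha(m)$-competitive agent. Use the instance of part (2) with $N=m^2+1$. For every admissible $s$, it has $\Delta_{\min}\ge1$ and $T^*\ge1/m$.

Choose a constant $c$ such that, with $\ln(1/\delta)=N^c$, the agent's remainder is at most $T^*\ln(1/\delta)$. Then $\mathbf E[Q]\le m^{c'}$ for an integer constant $c'$ that does not depend on $s$. Take $s=c'+1$. For large $m$ we have $m^{c'}\le\frac14(m/e)^s$, so part (2) gives $\alpha(m)+1\ge\frac1{200}\sqrt{m/s}$. $\square$

## Appendix C. Proofs for Theorem IV.2

### A. The Feasible Sets

Fix an integer $h>1/\varepsilon$, so that $h\ge3$. Let $\varphi$ be a Boolean formula in $v$ variables. By adding unused variables, we may assume that $v$ exceeds both the size of the original formula and a sufficiently large constant. Put

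$$
m=v^h-1,\qquad s=hv^2,\qquad k=\lfloor\sqrt{ms}\rfloor .
$$

Let $q$ be the least power of two with $q\ge k$. Fix a set $K\subseteq\mathbb F_q$ of size $k$, and an irreducible polynomial $E\in\mathbb F_q[X]$ of degree $v$. Identify the light arms with $K\times\mathbb F_q^h$, so that $n=kq^h$. Then $m\ge4s$, $n\ge6m$, $N=\operatorname{poly}(v)$, and

$$
k/s=\Omega(m^{1/2-1/h})=\omega(m^{1/2-\varepsilon}). \tag{10}
$$

View an assignment as a polynomial $f\in\mathbb F_q[X]$ of degree less than $v$ with coefficients in $\{0,1\}$. Let $f_i:=f^{v^i}\bmod E$ for $0\le i<h$. For $c\in\mathbb F_q^h$, define

$$
B_{f,c}:=\Big\{\big(u,\ (f_0(u),\dots,f_{h-1}(u))+c\big):u\in K\Big\}.
$$

For a fixed $f$, these $n/k$ sets have size $k$ and partition the light arms. The feasible set is

$$
\Theta_\varphi:=\Theta_0\cup\{B_{f,c}:\ f\text{ satisfies }\varphi,\ c\in\mathbb F_q^h\}.
$$

We use the means $r$ of Appendix B. The unique optimum is still $\{N\}$, and $\Delta_{\min}\ge1$.

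**Lemma 8.** *Given $\varphi$ and rational weights $\theta$, a maximizer of $\theta(A)$ over $\Theta_\varphi$ can be found in deterministic polynomial time.*

*Proof.* One of $\{N\}$, $U_s$ and $U_m$ is optimal in $\Theta_0$. By Lemma 6, a set $B_{f,c}$ can beat all three only if $|B_{f,c}\cap U_m|>s$. It suffices to list such $f$ for each of the $q^h$ values of $c$.

Fix $c$. By linear algebra, find a nonzero $R\in\mathbb F_q[Y_0,\dots,Y_{h-1}]$, of degree less than $v$ in each variable, such that $R(y-c)=0$ for all $(u,y)\in U_m$. It exists because there are $v^h>m$ unknown coefficients.

Suppose that $|B_{f,c}\cap U_m|>s$. The univariate polynomial $R(f_0(X),\dots,f_{h-1}(X))$ has degree at most $h(v-1)^2<s$ and more than $s$ distinct roots. It is therefore zero. Reducing modulo $E$ shows that $f$, as an element of the field $\mathbb F_q[X]/(E)$, is a root of

$$
R^*(Z):=R\big(Z,Z^v,\dots,Z^{v^{h-1}}\big).
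$$

Distinct monomials of $R$ give distinct powers of $Z$, so $R^*$ is nonzero and has degree less than $v^h$. By Fact 4, we can list its roots. Keep those that are satisfying assignments, and compare the resulting sets with $\{N\}$, $U_s$ and $U_m$. $\square$

### B. Proof of the Lower Bound for Polynomial-Time Agents

Suppose that an agent as in part (1) exists. Choose $\delta=2^{-N^d}$, with the integer constant $d$ large enough that the agent's remainder is at most $T^*\ln(1/\delta)$. Put

$$
t:=\frac{nk}{36b}\ln\frac1\delta .
$$

Simulate the agent on $(\Theta_\varphi,r)$. Abort if it exceeds $t$ rounds or ten times its bound on expected running time. Let $\mathcal E$ be the event that it returns $\{N\}$ before being aborted.

**Case 1: $\varphi$ is unsatisfiable.** Then $\Theta_\varphi=\Theta_0$. By Lemma 5 and (10), for large $v$,

$$
\mathbf E[\tau]\le(m^{1/2-\varepsilon}+1)\frac{8ns}b\ln\frac1\delta\le\frac t{10}.
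$$

Two applications of Markov's inequality give $\Pr_r(\mathcal E)\ge1-\frac1{10}-\frac1{10}-\delta\ge\frac34$.

**Case 2: some $f$ satisfies $\varphi$.** Let $B=B_{f,c}$ with $c$ uniformly random. Each light arm lies in $B$ with probability $k/n$. Since $B$ is feasible, the answer $\{N\}$ is wrong under $r^B$, and so $\Pr_{r^B}(\mathcal E)\le\delta$. Apply Lemma 7 with $\tau'\le t$ equal to the number of simulated rounds. This gives

$$
\Pr\nolimits_r(\mathcal E)\le\frac18+\frac{\ln2}{\ln(1/\delta)}\le\frac14 .
$$

The simulation takes polynomially many steps, so it reads polynomially many digits of Gaussian rewards. These can be generated in polynomial time to within total variation distance $1/100$. Thus satisfiability is in $\mathsf{BPP}$, which proves part (1). $\square$

### C. Proof of the Hardness of Approximation

**Case 1: $\varphi$ is unsatisfiable.** Lemma 5 gives $T^*\le8ns/b$. For $C^*$, spread a total weight of $2ns/m$ uniformly over the $m$-sets, so that $n_a=2s$ for every light arm. The constraints for the $s$-sets hold because their gaps are at least $1$. Those for the $m$-sets hold because $m/s\le m^2/k^2$. Hence

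$$
C^*\le\frac{2ns}m\Big(1+\frac mk\Big)\le\frac{4ns}k .
$$

**Case 2: some $f$ satisfies $\varphi$.** The sets $B_{f,c}$ partition the light arms, and each has gap $2$. For any $x\in P$, one of them has total mass at most $bk/n$. By Cauchy–Schwarz, the sum of $1/x_a$ over that set is at least $nk/b$. Hence $T^*\ge nk/(2b)$.

For $C^*$, the constraint for $B_{f,c}$ and Cauchy–Schwarz force $\sum_{a\in B_{f,c}}n_a\ge k^2/2$. Summing over $c$ gives $\sum_{a\le n}n_a\ge nk/2$. Every suboptimal $A$ has $\Delta_A\ge|A|/k$, so $C^*\ge n/2$.

Both quantities thus differ between the two cases by a factor of at least $k/(16s)$. By (10), this exceeds $m^{1/2-\varepsilon}$ for large $v$, which proves part (2). $\square$
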